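\documentclass[reprint,onecolumn,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\beq{\begin{equation}}
\def\eeq{\end{equation}}
\def\E{\mathbb{E}}
\def\SS{\mathcal{S}}
\def\GG{\mathcal{G}}
\def\EE{\mathcal{E}}
\def\WW{\mathcal{W}}
\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\ring{{\rm ring}}
\def\RMF{{\rm RMF}}

\begin{document}

\title{Resummed mean-field inference with dimension-free error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jacquin and Ran\c{c}on proposed a resummed mean-field (RMF) formula for inferring
an Ising or Potts model from its one- and two-point functions, supported by a formal
expansion and by simulations. We prove error bounds, uniform in the number $N$ of
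units, for an inference that needs only one large matrix inversion. We assume
couplings of bounded operator norm, single-site frequencies bounded below, and a
Poincar\'e inequality. The couplings need not be small, sparse or random. The ring
resummation, corrected by the exact solution on a cluster of bounded size, then gives
all couplings touching that cluster, with an error bounded by a power of the largest
correlation leaving it. When the spectral width of the couplings is below one and
the correlations are individually small, the ring entropy is also exact to leading
order. For Ising models satisfying our assumptions, with individually small
correlations and a total coupling strength of order one per unit, the RMF couplings
keep a finite relative error even with perfect sampling. A version of the ring formula
that tolerates rank-deficient data has vanishing error there once the number of
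samples is large compared with $N$. Glassy phases are not covered.
\end{abstract}

\maketitle

\section{Introduction}

Recordings of neurons and alignments of protein sequences are commonly summarized by
the frequencies $f$ and the connected correlation matrix $c$ of $N$ discrete units. The
distribution of largest entropy with these moments is an Ising or Potts model. The
inverse problem asks for its couplings $J$, its fields $h$ and its entropy $\SS$.

In the worst case this problem is computationally hard \cite{Mo15,BGS14}.
Pseudo-likelihood methods avoid the obstruction and have guarantees for dense models
\cite{AJKPV}, but they use the full configurations and not only $(f,c)$. Boltzmann
learning uses only $(f,c)$, but it must simulate a sequence of trial models, all of which
have to equilibrate. Both methods optimize numerically over order $N^2$ variables.

Analytic methods replace this optimization by matrix algebra. Let $L$ be the (block)
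diagonal part of $c$, let $A^\circ$ denote a matrix $A$ with its diagonal blocks removed,
and let $\SS_{\rm IM}$ be the entropy of independent units with frequencies $f$. Summing
the ring diagrams of the small-correlation expansion gives \cite{KR98,SM09}
\beq
J^\ring=-(c^{-1})^\circ ,\qquad
\SS^\ring=\SS_{\rm IM}+\tfrac12\ln\det(L^{-1}c).
\label{ring}
\eeq
This is the inverse form of the adaptive TAP equations of Opper and Winther \cite{OW01}.
Sessak and Monasson \cite{SM09} added the exact contribution of pairs of units, and Cocco and
Monasson \cite{CM12} that of larger clusters. Because $c^{-1}$ is sensitive to sampling
noise, Jacquin and Ran\c{c}on \cite{JR} resummed a further family of diagrams. Their main
result is the approximation
\beq
J^\RMF=-\big((c+D)^{-1}\big)^\circ ,\qquad \big((c+D)^{-1}\big)_{ii}=L_i^{-1},
\label{rmf}
\eeq
with $D$ block diagonal, together with the corresponding fields and entropy. It is the
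first order of a formal expansion whose convergence is assumed, and it has no error bound.

The difficult regime is the one where each $c_{ij}$ is small but $\sum_{j\ne i}|c_{ij}|^2$ is
of order one. Diagrams of every order then contribute extensively. The rigorous results
we know of for formulas like \eqref{ring} in this regime use randomness of $J$. They treat the
Sherrington--Kirkpatrick (SK) model \cite{ABSY,EAG}, orthogonally invariant couplings at
high temperature \cite{BS16,FW,FLS}, and semirandom matrices \cite{DLS}. For deterministic
couplings, naive mean-field theory gives the free energy when $\Tr J^2=o(N)$ \cite{BM17},
which excludes this regime. Recent work on the direct problem with a general matrix
includes locality of the free energy for bounded row sums \cite{MR26}, approximate counting
for diffuse zero-field couplings \cite{Yi26}, and a TAP variational formula obtained by
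decomposing the sphere \cite{BBF}.

In this paper we determine which resummation is correct, for an individual coupling
matrix, with external fields, and for Ising and Potts variables alike. The main
hypothesis is a Poincar\'e inequality for the single model that produced the data.
The formulas that we justify are those of Refs.~\cite{OW01,SM09,CM12}. Our contribution
is the error bounds, and the proof that \eqref{rmf} obeys no such bound.

Section \ref{sec_coup} treats the couplings (Theorem \ref{thm_coup}) and Section
\ref{sec_ent} the entropy (Theorem \ref{thm_ent}). Section \ref{sec_conn} compares the results with earlier
approximations, Section \ref{sec_test} works out a deterministic spin glass, and Section
\ref{sec_noise} deals with sampling noise. The two technical statements used in Section
\ref{sec_coup} are proved in the appendices.

\section{Resummed inference of the couplings \label{sec_coup}}

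\subsection{Setting and main result}

Let $X\subset\mathbb R^{q-1}$ be the vertex set of a centered regular simplex with edges of
length $2$. For $q=2$ this is $\{\pm1\}$. Every law on $X$ has covariance $\preceq1$. Every
$q$-state pairwise model can be written as
\beq
\mu(x)\propto\exp\big(h\cdot x+\tfrac12x^TJx\big),\qquad x\in X^N,\quad J=J^T=J^\circ .
\eeq
We put $f=\E x$, $\bar x=x-f$ and $c=\E\,\bar x\bar x^T$. Indices $i,j$ label blocks of size
$q-1$. We write $|\cdot|$ for the Euclidean norm of a vector or a block,
$|b|_\infty=\max_j|b_j|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius
norms, and $\|F\|_2=(\E|F|^2)^{1/2}$.

A function on $X^N$ has a unique extension that is affine in each block, and $\nabla$,
$\nabla^2$ refer to this extension. In particular $\nabla_jF$ does not depend on $x_j$. Our
hypothesis is that, for some constant $\kappa$, which may be large,
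\beq
\|J\|\le\kappa,\qquad \mu(x_i=\xi)\ge1/\kappa\quad\forall\, i,\xi,\qquad
\Var F\le\kappa\,\E|\nabla F|^2\quad\forall\, F .
\tag{H}\label{H}
\eeq
Since $\Var(F\,|\,x_l,\,l\ne j)\le|\nabla_jF|^2$, the last condition holds whenever the heat-bath
dynamics, with rate one per site, has a spectral gap at least $1/\kappa$. Define the spectral width
\beq
w(J)=\min\{\theta:\ 0\preceq J+D\preceq\theta\ \text{for some block-diagonal }D\}.
\eeq
It is a norm, and $\|J\|\le w(J)\le\lambda_{\max}(J)-\lambda_{\min}(J)$. For Ising spins a gap
uniform in $N$ is known when $w(J)$ stays below $1$ \cite{EKZ}, and in other cases, such as the SK model
at $\beta<1/2$ \cite{Wa26}.

For a set $S$ of sites with complement $T$, let $J^S$ be the couplings of the pairwise
model on $X^S$ with moments $(f_S,c_{SS})$. Define
\beq
\hat J_{ij}=-(c^{-1})_{ij}+\mathbf 1_{j\in S}\big[J^S_{ij}+(c_{SS}^{-1})_{ij}\big],
\qquad i\in S,\ j\ne i,
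\label{formula}
\eeq
where $c_{SS}^{-1}$ is the inverse of the submatrix. Put
\beq
\Delta=(c^{-1})_{SS}-c_{SS}^{-1},\qquad \delta_S=\max_{i\in S,\,j\in T}|c_{ij}| .
\eeq
Constants denoted $C$, or implicit in $O(\cdot)$, depend only on $\kappa$, $q$ and the
cluster size $k$, unless stated otherwise. They never depend on $N$.

\begin{theorem}\label{thm_coup}
There is $\gamma=\gamma(\kappa,q)\in(0,1/4]$ such that the following holds under \eqref{H}.

(a) For every vector $b$,
\beq
|(J+c^{-1})b|_\infty\le C\,\omega(b),\qquad \omega(b)\equiv|b|^{1-\gamma}|b|_\infty^{\gamma}.
\label{loc}
\eeq
In particular, for every site $i$ and $n\ge1$, the sum $\sum_j|J_{ij}-J^\ring_{ij}|^2$ is at
most $Cn^{-\gamma}$ once its $n$ largest terms are removed.

(b) Let $1\le|S|\le k$ and $\omega_S=\|c_{TS}\|_F^{1-\gamma}\delta_S^\gamma$, so that
$\omega_S\le C\delta_S^\gamma$. Then
\beq
\Big(\sum_{i\in S}\sum_{j\ne i}|\hat J_{ij}-J_{ij}|^2\Big)^{1/2}\le C\omega_S ,
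\label{main}
\eeq
and the marginal on $S$ satisfies
\beq
\ln\mu_S(x_S)={\rm const}+(h+Jf)_S\cdot\bar x_S
+\tfrac12\bar x_S^T(J_{SS}+\Delta)\bar x_S+O(\omega_S).
\label{marg}
\eeq
\end{theorem}

Part (a) assumes nothing about the size of the correlations. It says that the error
of matrix inversion always sits on a few entries in each row. Part (b) removes this error
when the large correlations are confined to bounded clusters. It involves only the largest
correlation leaving $S$, which can be read from the data. For clusters of one site
$\hat J=J^\ring$, and Jensen's inequality gives
\beq
\frac1N\|J-J^\ring\|_F^2\le C\,\delta(c)^{2\gamma},\qquad
\delta(c)\equiv\frac1N\sum_i\max_{j\ne i}|c_{ij}| .
\label{single}
\eeq

\subsection{An approximate integration by parts}

We need some a priori bounds, which are proved in Appendix \ref{app_aux}.

\begin{lemma}\label{lem_apriori}
(i) Under \eqref{H}, $c\preceq\kappa$ and $\E|h_i+(Jx)_i|^2\le C$ for all $i$.

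(ii) If a model has $\|J\|\le\kappa$ and $\E|h_i+(Jx)_i|^2\le C$ for all $i$, then
$c\succeq1/C'$, and $\mu_S(\xi)\ge1/C'$ for $|S|\le k$ and $\xi\in X^S$. Here $C'$ depends only on
$C,\kappa,q,k$.

(iii) If $w(J)<1$, then $\Var F\le(1-w(J))^{-1}\E|\nabla F|^2$ for all fields $h$.
\end{lemma}

For a Gaussian vector, the variable $\ell_b=\bar x\cdot c^{-1}b$ satisfies
$\E[\ell_bF]=b\cdot\E\nabla F$. The central step is that this identity survives for spins,
provided no single block dominates $b$ and $F$ depends essentially on a few linear forms.

\begin{proposition}\label{prop_stein}
Assume \eqref{H}, and let $1\le|S|\le k$. Suppose that
$\nabla_jF=u_jF_1+v_jF_2+R_j$ for $j\notin S$, where $u,v$ are deterministic vectors
vanishing on $S$ and $F_1,F_2$ are scalar functions. Then, with an exponent
$\gamma(\kappa,q)\in(0,1/4]$ in $\omega$, every $b$ satisfies
\beq
\big|\E[\ell_bF]-(u\cdot b)\,\E F_1-(v\cdot b)\,\E F_2\big|
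\le C\omega(b)\Big(\|F\|_2+|u|\,\|F_1\|_2+|v|\,\|F_2\|_2+\sum_{j\notin S}\|R_j\|_2\Big).
\eeq
\end{proposition}

The proof is in Appendix \ref{app_stein}. The two parts of Theorem \ref{thm_coup}
come from two choices of $F$.

\subsection{Proof of Theorem \ref{thm_coup}(a)}

Fix $i$ and distinct $\xi,\xi'\in X$. Put $e=\xi'-\xi$ and $s=J_{\cdot i}\,e$, so that $s_i=0$ and
$|s|\le C$. Let $I$ be the indicator of $x_i\in\{\xi,\xi'\}$ and let
\[
\pi=\big(1+\exp(-h_i\cdot e-s\cdot x)\big)^{-1},\qquad F=\mathbf 1_{x_i=\xi'}-I\pi .
\]
Given the other spins and $I=1$, the probability of $x_i=\xi'$ is $\pi$. Hence $F$ has
conditional mean zero given the other spins, and
\[
\E[\ell_bF]=p\; e\cdot(c^{-1}b)_i,\qquad p=\E[I\pi(1-\pi)].
\]
We have $p\ge1/C$ by Lemma \ref{lem_apriori}(i), Chebyshev's inequality and $\E I\ge1/\kappa$.
For $j\ne i$, Taylor's formula gives $\nabla_jF=-s_jI\pi(1-\pi)+O(|s_j|^2)$. Proposition
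\ref{prop_stein} yields $\E[\ell_bF]=-p\,s\cdot b+O(\omega(b))$. Since
$s\cdot b=e\cdot(Jb)_i$ and the edges $e$ span $\mathbb R^{q-1}$, we obtain \eqref{loc}.

Now take a scalar row of $J+c^{-1}$, and let $b$ consist of unit vectors aligned with its $n$
largest blocks. By \eqref{loc} the norms of these blocks sum to at most
$Cn^{(1-\gamma)/2}$, so the $n$th largest is at most $Cn^{-(1+\gamma)/2}$. Summing the squares of
the tail, for each of the $q-1$ scalar rows of site $i$, gives the second claim. \qed

\subsection{Proof of Theorem \ref{thm_coup}(b)}

Let $B=c_{TS}c_{SS}^{-1}$ and $V=-(c^{-1})_{TS}$. Block inversion gives
\beq
V=(c^{-1})_{TT}B,\qquad \Delta=V^TB .
\label{schur}
\eeq

\emph{Interpolation between two states of the cluster.} Fix $\xi,\xi'\in X^S$ and put
$e=\xi'-\xi$, $s=J_{TS}e$. For $t\in[0,1]$ let
\[
\rho_t=\mathbf 1_{x_S=\xi}\exp(ts\cdot\bar x_T),
\]
and let $\mu_t$ be the law of $x_T$ under $\rho_t\mu/\E\rho_t$. Then $\mu_0$ and $\mu_1$ are the
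conditional laws given $x_S=\xi$ and $x_S=\xi'$. By Lemma \ref{lem_apriori} both are at
most $C\mu_T$, so $s\cdot\bar x_T$ has bounded mean under both. Jensen's inequality gives
$\E\rho_t\ge1/C$. It also gives
$\E\rho_0/\E\rho_1=\E_{\mu_1}\exp(-s\cdot\bar x_T)\ge1/C$, so $\E\rho_1\le C$. As
$\rho_t\le\rho_0+\rho_1$, we find
\beq
\E[\rho_t\,\varphi(x_T)]\le C\,\E\varphi(x_T)\quad\text{for }\varphi\ge0,
\qquad\text{and}\qquad \mu_t\le C\mu_T .
\label{dom}
\eeq
Let $m_t$ and $\chi_t$ be the mean and covariance of $\bar x_T$ under $\mu_t$. By \eqref{dom},
$|m_t|\le C$ and $\chi_t\preceq C$. The law $\mu_t$ is a pairwise model with couplings $J_{TT}$,
whose local fields differ from those of $\mu$ by $O(1)$. By \eqref{dom} these fields have
bounded second moments, so Lemma \ref{lem_apriori}(ii) gives $\chi_t\succeq1/C$.

\emph{The response to $Ve$ is almost independent of $t$.} Let $b$ equal $Be$ on $T$ and $0$ on
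$S$. Then $(c^{-1}b)_T=Ve$ and $\omega(b)\le C\omega_S$. For $t\le1/2$ and a unit vector $u$ supported on
$T$, take $F=\rho_t\,u\cdot(\bar x_T-m_t)$. Since $x_S$ is constant on the support of $F$,
\[
\E F=0,\qquad \E[\ell_bF]=(\E\rho_t)\,u^T\chi_tVe .
\]
Because $\rho_t^2=\rho_{2t}$, \eqref{dom} shows that $\|\rho_t\|_2$ and $\|F\|_2$ are at most $C$.
Moving $x_j$ by $d$, for $j\in T$, changes $F$ by
$(\exp(ts_j\cdot d)-1)F+\exp(ts_j\cdot d)\rho_t\,u_j\cdot d$. Therefore
\[
\nabla_jF=u_j\rho_t+ts_jF+R_j,\qquad |R_j|\le C\big(|s_j|^2|F|+|s_j||u_j|\rho_t\big),
\]
and $\sum_j\|R_j\|_2\le C$. Proposition \ref{prop_stein} gives
$\E[\ell_bF]=(u\cdot b)\,\E\rho_t+O(\omega_S)$. As $u$ is arbitrary,
\beq
|\chi_tVe-Be|\le C\omega_S .
\label{resp}
\eeq
Exchanging $\xi$ and $\xi'$ extends this to all $t\in[0,1]$.

\emph{Couplings between $S$ and $T$.} Put $U=J_{TS}-V$. Since $dm_t/dt=\chi_ts$,
\beq
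m_1-m_0-Be=\int_0^1\chi_tUe\,dt+O(\omega_S),
\label{diff}
\eeq
with the error in Euclidean norm. Now draw $\xi,\xi'$ independently from $\mu_S$. Then
$\E[ee^T]=2c_{SS}$ and $\E[(m_1-m_0)e^T]=2c_{TS}=B\,\E[ee^T]$. The scalar product of the left side of
\eqref{diff} with $Ue$ thus has mean zero. Using $\chi_t\succeq1/C$ we get
$\E|Ue|^2\le C\omega_S\,\E|Ue|$, and so $\|U\|_F\le C\omega_S$. This bounds the terms of
\eqref{main} with $j\in T$.

\emph{The marginal on $S$.} Write $\tilde h=h+Jf$. Up to a constant,
$\ln\mu_S=\tilde h_S\cdot\bar x_S+\frac12\bar x_S^TJ_{SS}\bar x_S+g(\bar x_S)$, where
\[
g(\zeta)=\ln\sum_{x_T}\exp\big(\tilde h_T\cdot\bar x_T+\tfrac12\bar x_T^TJ_{TT}\bar x_T
+\bar x_T^TJ_{TS}\zeta\big).
\]
Let $\bar\xi=\xi-f_S$. By \eqref{schur}, \eqref{resp} and the bound on $U$,
\[
\frac{d}{dt}\nabla g(\bar\xi+te)=J_{ST}\chi_tJ_{TS}e=\Delta e+O(\omega_S).
\]
So $\nabla g(\zeta)-\Delta\zeta$ varies by $O(\omega_S)$ on the union of the segments joining
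the points $\bar\xi$. Its mean at $\zeta=\bar x_S$ is $J_{ST}\E\bar x_T=0$. It is therefore
$O(\omega_S)$ on all these segments, and integration gives \eqref{marg}.

Thus $\mu_S$ is within a factor $\exp(O(\omega_S))$ of a pairwise law with couplings
$(J_{SS}+\Delta)^\circ$. Both laws lie in the compact convex set of laws on $X^S$ with all
probabilities at least $1/C$. On this set, the parameters of the pairwise model with the
same moments depend smoothly on the law, because pairwise models form a minimal
exponential family. The dependence is thus Lipschitz, and
$J^S=(J_{SS}+\Delta)^\circ+O(\omega_S)$. This bounds the terms of \eqref{main} with $j\in S$. \qed

\section{The entropy \label{sec_ent}}

The entropy requires an integration along a family of models, and for this we assume
a spectral width below one. Beyond that threshold, approximating the Ising free energy per spin is
NP-hard for general matrices \cite{GKK}. In case (ii) below, the hypotheses concern only
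the data, which need not come from a pairwise model.

\begin{theorem}\label{thm_ent}
Let $\theta<1$, and let $f$ give probability at least $1/\kappa$ to every state of every site.
Assume one of the following.

(i) $(f,c)$ are the moments of a model with couplings $J$, and $w(J)\le\theta$.

(ii) $c$ is positive definite, its diagonal blocks are the covariances $L_i$ determined by $f$, and
$J\equiv J^\ring$ satisfies $w(J)\le\theta$.

Let $\chi$ and $H$ be the covariance and entropy of the model with couplings $J$ and
frequencies $f$. There are $C,\gamma'>0$, depending only on $\theta,\kappa,q$, such that
\beq
\|\chi-c\|_F^2+|H-\SS^\ring|\le CN\delta(c)^{\gamma'} .
\eeq
Moreover every law with moments $(f,c)$ has entropy at most $\SS^\ring+CN\delta(c)^{\gamma'}$.
\end{theorem}

\begin{proof}
The symbol $\eta$ stands for a bound $C\delta(c)^{\gamma'}$ whose constants change from line to line.
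The number of changes will depend only on $\theta,\kappa,q$. Note that $\delta(\cdot)$ is a
seminorm and $\delta(A)\le N^{-1/2}\|A\|_F$.

\emph{A reference path.} Choose a block-diagonal $D$ with $0\preceq J+D\preceq\theta$. Set
\[
\Lambda_i=(c^{-1})_{ii}+D_i\succeq L_i^{-1}\succeq1,\qquad G=(\Lambda-J-D)^{-1}.
\]
Then
\beq
\Lambda^{-1}\preceq G\preceq(\Lambda-\theta)^{-1}.
\label{sand}
\eeq
In case (ii) we have $G=c$, and the diagonal blocks of \eqref{sand} give
$\Lambda\preceq L^{-1}+\theta\preceq C$. In case (i), Lemma \ref{lem_apriori} gives \eqref{H} and
$\Lambda\preceq C$, and \eqref{single} gives $\|G^{-1}-c^{-1}\|_F^2\le N\eta$. In both cases $c$ and $G$ have
spectra in $[1/C,C]$, $\|G-c\|_F^2\le N\eta$ and $\delta(G)\le\eta$.

Let $G_0=G-G^\circ$, $G_t=G_0+tG^\circ$ and $J_t=-(G_t^{-1})^\circ$. The bounds \eqref{sand} are block
diagonal, so they pass to $G_0$ and then to $G_t$. Hence
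$0\preceq\Lambda-G_t^{-1}\preceq\theta$, which shows $w(J_t)\le\theta$. Also $J_0=0$, $J_1=J$ and
$\|dJ_t/dt\|\le C$.

For couplings $A$, let $\chi(A)$ be the covariance of the model with frequencies $f$. This model
attains the maximum in the convex function
\beq
\GG(A)=\max_{\nu:\ \E_\nu x=f}\Big[H(\nu)-\SS_{\rm IM}+\tfrac12\Tr\big(A\Cov_\nu(x)\big)\Big],
\label{gibbs}
\eeq
where $H(\nu)$ is the entropy of $\nu$. The gradient of $\GG$ is $\frac12\chi(A)^\circ$. On the convex set
$\WW=\{A:w(A)\le(1+\theta)/2\}$, all these models satisfy \eqref{H} with a common constant. The second derivative
of $\GG$ in a direction $A'$ is the residual variance of $\frac12\bar x^TA'\bar x$ after linear
regression on $x$. On $\WW$ it is at most $C\,\E|A'\bar x|^2\le C\|A'\|_F^2$. So $\nabla\GG$ is
$C$-Lipschitz on $\WW$ in Frobenius norm. Define
\[
\Phi(t,A)=\GG(A)-\tfrac12\Tr(AG_t)-\tfrac12\ln\det(G_0^{-1}G_t),\qquad
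\nabla_A\Phi=\tfrac12\big(\chi(A)-G_t\big)^\circ .
\]
We will prove that
\beq
|\Phi(t,J_t)|+\|\nabla_A\Phi(t,J_t)\|_F^2\le N\eta
\label{ind}
\eeq
at $t=1$. At $t=0$ the left side vanishes.

\emph{A flow that almost conserves $\Phi$.} Let $Y$ be the symmetric part of
$G_t^{-1}G^\circ\chi(A)^{-1}$, and consider the smooth equation $dA/dt=Y^\circ$. In $\WW$ its speed is at most
$C$ in operator norm. We have $\partial_t\Phi=-\frac12\Tr[(A+G_t^{-1})G^\circ]$ and
$G_t^{-1}-\chi(A)^{-1}=\chi(A)^{-1}(\chi(A)-G_t)G_t^{-1}$. Along the flow, therefore,
\beq
\frac{d\Phi}{dt}=-\tfrac12\Tr\big[(A+\chi(A)^{-1})G^\circ\big]-\tfrac12\Tr\big[(L-G_0)Y\big].
\eeq
Applying \eqref{loc} to each column of $G^\circ$ bounds the first term by
$CN\delta(G)^\gamma$. This step needs no information on the size of the entries of $\chi(A)$. The second term is at
most $C\sqrt N\|L-G_0\|_F$. Hence $|d\Phi/dt|\le N\eta$ while the flow stays in $\WW$.

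\emph{Induction.} Put $r=(1-\theta)/8$. Couplings within operator distance $2r$ of some $J_t$ lie in
$\WW$. Cut $[0,1]$ into a bounded number of intervals, on each of which $J_t$ and the flow lines
in $\WW$ move by at most $r/4$. Let $[t_0,t_1]$ be one of them, and assume \eqref{ind} at $t_0$.

The set $\WW$ has Frobenius diameter $O(\sqrt N)$, so convexity gives $\Phi(t_0,\cdot)\ge-N\eta$ on $\WW$.
Running the flow backward from $t_1$, we obtain
\beq
\Phi(t_1,A)\ge-N\eta\qquad\text{whenever }\|A-J_{t_1}\|\le r .
\label{low}
\eeq
Running it forward from $J_{t_0}$, we obtain $A_1$ with $\|A_1-J_{t_1}\|\le r/2$ and
$|\Phi(t_1,A_1)|\le N\eta$.

Let $Z=\nabla_A\Phi(t_1,A_1)$, so that $\|Z\|\le C$. For a small constant $a>0$, the point $A_1-aZ$ is
covered by \eqref{low}, and $\Phi(t_1,A_1-aZ)\le\Phi(t_1,A_1)-\frac a2\|Z\|_F^2$. Thus
$\|Z\|_F^2\le N\eta$. It follows that $\|\chi(A_1)-G_{t_1}\|_F^2\le N\eta$ and $\delta(\chi(A_1))\le\eta$. Now
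\eqref{single}, applied to the model $A_1$, gives
\[
\|A_1-J_{t_1}\|_F^2\le2\big\|A_1+(\chi(A_1)^{-1})^\circ\big\|_F^2
+2\big\|\chi(A_1)^{-1}-G_{t_1}^{-1}\big\|_F^2\le N\eta .
\]
The Lipschitz bound on the gradient then yields \eqref{ind} at $t_1$.

At $t=1$, \eqref{ind} gives $\|\chi-c\|_F^2\le N\eta$. Furthermore
\[
H=\SS_{\rm IM}+\tfrac12\ln\det(G_0^{-1}G)+\Phi(1,J)+\tfrac12\Tr[J(G-\chi)],
\]
which is within $N\eta$ of $\SS^\ring$. Finally, by \eqref{gibbs}, a law with moments $(f,c)$ has
entropy at most $H+\frac12\Tr[J(\chi-c)]\le H+N\eta$.
\end{proof}

\section{Connections with previous analytical approaches \label{sec_conn}}

In this section and the next, $q=2$. For $S=\{i\}$, Eq.~\eqref{marg} reads
\beq
h_i+(Jf)_i=\tanh^{-1}f_i+\big((c^{-1})_{ii}-L_i^{-1}\big)f_i+O(\omega_S).
\eeq
This is the adaptive TAP equation of Ref.~\cite{OW01}, where Gaussian cavity fields are
postulated. What we control is the centered field $h+Jf$. Recovering $h_i$ alone requires
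$(Jf)_i$, which a Euclidean bound on a row of $J$ does not determine. For $S=\{i,j\}$,
Eq.~\eqref{formula} is the formula of Sessak and Monasson \cite{SM09},
\[
\hat J_{ij}=-(c^{-1})_{ij}+J^S_{ij}-\frac{c_{ij}}{L_iL_j-c_{ij}^2}.
\]
For larger $S$ it is the contribution of one cluster in the expansion of Ref.~\cite{CM12}, with
the ring entropy as reference.

The additional diagrams contained in \eqref{rmf} produce a systematic error. We consider the branch
$c+D\succ0$, which is the one connected to small correlations.

\begin{proposition}\label{prop_bias}
If $c\succ0$ and $D$ solves \eqref{rmf} with $c+D\succ0$, then
$\|J^\ring-J^\RMF\|_F\ge\|c^\circ\|_F^3/(N\|c\|^2)$. Under \eqref{H}, consequently,
\beq
\frac{\|J^\RMF-J\|_F}{\sqrt N}\ge\frac1C\Big(\frac{\|J\|_F}{\sqrt N}\Big)^3-C\delta(c)^\gamma .
\label{bias}
\eeq
\end{proposition}

\begin{proof}
Let $T$ be the complement of $i$, and put $r_i=c_{iT}c_{TT}^{-1}c_{Ti}/L_i\in[0,1)$. Then
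$L_i(c^{-1})_{ii}=1/(1-r_i)$. By the Schur complement formula, \eqref{rmf} says
$D_i=c_{iT}(c_{TT}+D_{TT})^{-1}c_{Ti}$. This shows first that $D\succeq0$, and then that $D_i\le L_ir_i$.
Direct computation gives
\[
\Tr(c^\circ J^\ring)=\sum_i\frac{r_i}{1-r_i},\qquad
\Tr(c^\circ J^\RMF)=\sum_i\frac{D_i}{L_i}\le\sum_ir_i .
\]
The difference is at least $\sum_ir_i^2$. Since $r_i\ge|c_{Ti}|^2/\|c\|$, it is at least
$\|c^\circ\|_F^4/(N\|c\|^2)$. The Cauchy--Schwarz inequality gives the first claim. Under \eqref{H},
Eqs.~\eqref{schur} and \eqref{main} give $\|J\|_F\le C\|c^\circ\|_F$, and \eqref{bias} follows from
\eqref{single}.
\end{proof}

Consider any sequence of models satisfying \eqref{H} with $\delta(c)\to0$ and $\|J\|_F^2$ of order
$N$. The relative error of $J^\ring$ tends to zero, while that of $J^\RMF$ stays bounded below.
The sign of the trace inequality agrees with the observation in Ref.~\cite{JR} that RMF couplings tend to be too small.

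\section{A test on a deterministic spin glass \label{sec_test}}

Let $O$ be a normalized symmetric conference matrix. It has zero diagonal, off-diagonal entries
$\pm(N-1)^{-1/2}$, and $O^2=1$. Paley's construction provides one whenever $N-1$ is a prime
congruent to $1$ modulo $4$. Take $f=0$ and $c=1+aO$ with $0<a<\sqrt2-1$. Then
\[
J^\ring=\beta O,\qquad \beta=\frac a{1-a^2}<\frac12,\qquad w(J^\ring)\le2\beta<1 .
\]
The absolute row sums of these couplings are of order $\sqrt N$, and there is no disorder to average over.
By Theorem \ref{thm_ent}(ii), the zero-field model with couplings $\beta O$ reproduces $c$ up to $o(\sqrt N)$
in Frobenius norm, and its partition function satisfies
\beq
\frac1N\ln Z\longrightarrow\ln2+\frac14\ln(1-a^2)+\frac{\beta a}2 .
\eeq
This is the high-temperature free energy of the random orthogonal model, predicted for
deterministic orthogonal couplings in Refs.~\cite{MPR,PP95}. On the same data \eqref{rmf} gives
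$J^\RMF=2aO/(1+\sqrt{1+4a^2})$. For $a=0.4$ the correct amplitude is $0.476$, and RMF returns $0.351$.

\section{Sampling noise \label{sec_noise}}

The practical appeal of \eqref{rmf} is that it can be evaluated when the empirical matrix $c^M$,
computed from $M$ samples, is singular. This stability can be had without the bias.

Fix a partition of the sites into clusters of size at most $k$, and put
$\bar\delta=N^{-1}\sum_S\delta_S$. Let $\alpha>0$ be a lower bound for the eigenvalues of $c$ and for
the probabilities $\mu_S(\xi)$. By Lemma \ref{lem_apriori}, one may choose $\alpha$ depending only on
$\kappa,q,k$. Define $\hat J^M$ by \eqref{formula} with two changes. Replace $c^{-1}$ by $\varphi(c^M)$,
where $\varphi(z)=1/\max(z,\alpha)$. Compute the bracket from the Euclidean projection of the
empirical marginal on $S$ onto the laws with all probabilities at least $\alpha$. The total cost is
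$O(N^3)$ once the empirical moments and cluster marginals are known.

\begin{corollary}\label{cor_noise}
Under \eqref{H}, with $M$ independent samples,
\beq
\frac1N\E\|\hat J^M-J\|_F^2\le C\bar\delta^{\,2\gamma}+C_\alpha\frac NM .
\eeq
\end{corollary}

\begin{proof}
With exact moments the two changes have no effect, and the first term comes from \eqref{main}.
For symmetric matrices, expansion in the two eigenbases gives
$\|\varphi(A)-\varphi(A')\|_F\le\alpha^{-2}\|A-A'\|_F$. Each entry of $c^M-c$ has mean square $O(1/M)$.
The bracket is a Lipschitz function of the projected marginal, whose mean square error is also $O(1/M)$.
\end{proof}

The entropy needs fewer samples. We use the moment estimators of Kong and Valiant \cite{KV}.

\begin{corollary}
In case (i) of Theorem \ref{thm_ent}, for every $\varepsilon>0$ there are $p=p(\varepsilon,\theta,\kappa,q)\ge2$ and an
estimator $\hat\SS$ such that $M\ge N^{1-1/p}$ independent samples give
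$N^{-1}\E|\hat\SS-H|\le\varepsilon+C\delta(c)^{\gamma'}+o(1)$ as $N\to\infty$.
\end{corollary}

\begin{proof}
The quantity $\SS_{\rm IM}-\frac12\ln\det L$ is estimated within $O(N/\sqrt M)$ from the projected
single-site marginals. The spectrum of $c$ lies in $[1/C,C]$, where the logarithm is within
$\varepsilon/q$ of a polynomial of some degree $p$. It remains to estimate $\Tr c^n$ for $n\le p$.

Pair the samples, and let $Y_a=\frac12d_ad_a^T$, where $d_a$ is the difference of the $a$th pair. Let
$T_n$ be the average of $\Tr(Y_{a_1}\cdots Y_{a_n})$ over $a_1<\dots<a_n$. Then $\E T_n=\Tr c^n$. The
Poincar\'e inequality for $\mu\otimes\mu$ gives $\Var\Tr(AY_a)\le C\|A\|_F^2$ for every $A$. In other words,
the covariance operator of $Y_a$ is bounded.

Expand $T_n$ in the variables $Y_a-c$. Terms with different sets of indices are orthogonal. A term with
$r$ such factors has as its coefficient a tensor product of $r$ powers of $c$, so its second moment is at most
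$C_pN^r$. A given set of $r$ indices occurs in a fraction at most $C_pM^{-r}$ of the tuples, and there are at most $M^r$ such sets.
Hence $\Var T_n\le C_p\sum_{r=1}^n(N/M)^r\le C_pN$.
\end{proof}

\section{Conclusion}

Under hypothesis \eqref{H}, one matrix inversion and the solution of bounded clusters recover the couplings
of an Ising or Potts model, with an error controlled by the largest correlations between clusters.
Below spectral width one, the ring formula also gives the entropy and a model that reproduces the
data, provided the correlations are individually small. For Ising spins with small individual correlations and
$\|J\|_F^2$ of order $N$, the RMF correction introduces a finite bias, and clipping the spectrum gives stability without it.

Three limitations remain. The exponents $\gamma,\gamma'$ are small, and we do not claim that they are optimal.
When the large correlations percolate, Theorem \ref{thm_coup}(a) still shows that the correction to
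$J^\ring$ is almost sparse, but we have no formula for it. Finally, nothing is proved in
phases where the Poincar\'e constant grows with $N$, such as the spin-glass phase explored numerically
in Ref.~\cite{JR}.

\appendix

\section{The auxiliary Gaussian field \label{app_aux}}

We use the Hubbard--Stratonovich decomposition into product measures, following
Bauerschmidt and Bodineau \cite{BB19}. Let $K=J+\kappa+1$, so that $1\preceq K\preceq2\kappa+1$. Replacing $J$
by $K$ does not change $\mu$, since $|x_i|$ is constant. Let $g\sim\mathcal N(0,K^{-1})$ be independent of
$x$, and put
\[
y=h+K(x+g).
\]
Given $y$, the spins are independent, with laws $\pi_\xi(y_i)\propto\exp(y_i\cdot\xi)$. Denote their means
by $m(y_i)$ and their covariances by $Q_i=\nabla m(y_i)$. The block-diagonal matrix $Q$ satisfies
$0\prec Q\preceq1$, and the derivatives of $Q_i$ are bounded. Put $\bar Q=\E Q$.

\begin{proof}[Proof of Lemma \ref{lem_apriori}]
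(i) The Poincar\'e inequality for linear functions gives $c\preceq\kappa$. So $z=h_i+(Jx)_i$ has bounded
variance. If $|\E z|$ were large, some state $\xi$ would have $\pi_\xi$ uniformly small on a large ball around $\E z$.
By Chebyshev's inequality this contradicts $\E\pi_\xi(z)=\mu(x_i=\xi)\ge1/\kappa$.

(ii) Each $y_i$ has bounded second moment. Hence $c\succeq\E\Cov(x|y)=\bar Q\succeq1/C'$, and
$\mu_S(\xi)=\E\prod_{i\in S}\pi_{\xi_i}(y_i)\ge1/C'$.

(iii) This is the argument of Ref.~\cite{BB19}. For $w(J)<\theta<1$, use instead $K=J+D$ with
$0\prec K\preceq\theta$. The terms $x_i^TD_ix_i$ are affine on $X$ and are absorbed in $h$. The negative log-density of $y$ has
Hessian $K^{-1}-Q\succeq\theta^{-1}-1$. We also have $\nabla_y\E[F|y]=Q\,\E[\nabla F|y]$. The Efron--Stein and
Brascamp--Lieb inequalities give
\[
\Var F=\E\Var(F|y)+\Var\E[F|y]\le\Big(1+\frac\theta{1-\theta}\Big)\E|\nabla F|^2 .
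\]
Let $\theta$ decrease to $w(J)$.
\end{proof}

From now on we assume \eqref{H} and take $K=J+\kappa+1$. For a matrix $A$, put
$\|A\|_{(4)}^4=\Tr(A^TA)^2$. The next lemma compares discrete and continuous derivatives.

\begin{lemma}\label{lem_smooth}
Let $\Psi$ be smooth and bounded on $\mathbb R^{N(q-1)}$, with bounded derivatives. Let $F$ be the restriction of
$z\mapsto\E_g\Psi(z+g)$ to $X^N$. Then for $x\in X^N$,
\[
|\nabla F(x)|^2\le C\Var_g\Psi(x+g),\qquad
\|\nabla^2F(x)\|_{(4)}^4\le C\,\E_g\|\nabla^2\Psi(x+g)\|_{(4)}^4 ,
\]
where the derivatives of $\Psi$ are the ordinary ones.
\end{lemma}

\begin{proof}
Write $g=g'+g''$ with independent halves of covariance $K^{-1}/2$. Let $n_\xi$ be the gradient of the
barycentric coordinate of the vertex $\xi$. The affine interpolant on $X$ of a smooth function $\psi$ of one
block has gradient
\[
\sum_{\xi\in X}n_\xi(\xi-x_i)^T\int_0^1\nabla\psi\big(x_i+t(\xi-x_i)\big)\,dt .
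\]
Shifting $g'$ by a vector $a$ with $|a|\le2$ amounts to inserting a likelihood ratio of second moment
$\exp(2a^TKa)\le C$. So there is a block-diagonal random matrix $\Gamma(g')$, with $\E\|\Gamma_i\|^2\le C$, such that
\[
\nabla F(x)=\E\big[\Gamma(g')\nabla\Psi(x+g)\big],\qquad
\nabla^2F(x)=\Big(\E\big[\Gamma(g')\,\nabla^2\Psi(x+g)\,\Gamma(g'')^T\big]\Big)^\circ .
\]
For the block $(i,j)$ of the second formula, the shift of $x_i$ is absorbed by $g'$ and that of $x_j$ by $g''$.

For any random vector $v$, the Cauchy--Schwarz inequality in each block gives
$|\E[\Gamma v]|^2\le C\,\E|v|^2$. Take $v=\E_{g''}\nabla\Psi$. Gaussian integration by parts gives
$|v|^2\le2\|K\|\Var_{g''}\Psi$, and the first claim follows. For a random matrix $A$, taking $v=Au$
shows that $(\E[\Gamma A])^T\E[\Gamma A]\preceq C\,\E[A^TA]$. Hence
$\|\E[\Gamma A]\|_{(4)}^4\le C\,\E\|A\|_{(4)}^4$. Apply this to $g'$, and its transpose to $g''$.
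Removing the diagonal blocks at most doubles the norm.
\end{proof}

Define $P\phi=\E[\,\E[\phi|y]\,|\,x]$ for functions $\phi$ on $X^N$. This operator is self-adjoint and
nonnegative on $L^2(\mu)$. Since $\phi$ is affine in each block,
\beq
P\phi(x)=\E_g\Psi(x+g),\qquad \Psi(z)=\phi\big(m(h+Kz)\big).
\label{P}
\eeq
Let $\phi$ be a centered unit eigenfunction with eigenvalue $\lambda'$. Then \eqref{H} and Lemma
\ref{lem_smooth} give
\[
\lambda'^2=\Var(P\phi)\le C\,\E\Var(\Psi|x)=C(\lambda'-\lambda'^2).
\]
So the spectrum of $P$ on centered functions lies in $[0,\lambda]$, for some $\lambda=\lambda(\kappa,q)\in(0,1)$.

We record two further inequalities. First, for a function $W(x,y)$,
\beq
\Var W\le C\,\E\big(|\nabla_xW|^2+|\nabla_yW|^2\big).
\label{joint}
\eeq
Indeed, the correlation between a function of $x$ and a function of $y$ is at most $\sqrt\lambda$. The sum of
the two conditional expectations therefore has norm at most $1+\sqrt\lambda$ on centered functions. This means
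$(1-\sqrt\lambda)\Var W\le\E\Var(W|y)+\E\Var(W|x)$. The Efron--Stein and Gaussian Poincar\'e inequalities
bound the two terms.

Second, for a function $F(x)$,
\beq
\E(F-\E F)^4\le C\,\E|\nabla F|^4 .
\label{L4}
\eeq
To see this, center $F$ and apply \eqref{H} to $F$ and to $F^2$. Since
$|\nabla_j(F^2)|\le C|\nabla_jF|(|F|+|\nabla_jF|)$, we get
$\E F^4\le C\,\E|\nabla F|^4+C(\E F^4\,\E|\nabla F|^4)^{1/2}$, which implies \eqref{L4}.

\section{Proof of the approximate integration by parts \label{app_stein}}

We construct an approximate Stein kernel for $\ell_b$. Representing covariances through a Poisson
equation goes back to Helffer and Sj\"ostrand \cite{HS94}, and controlling a Stein kernel by a Hessian to
Chatterjee \cite{Ch09}. Projecting out the mean gradient at each step is analogous to the
expansion used in homogenization \cite{Bo18}. The final balance between a contraction in $L^2$ and a growth
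bound in $L^4$ is in the spirit of Meyers' estimate \cite{Me63}. We may assume $b\ne0$.

\emph{A projected iteration.} On functions modulo constants, use the scalar product
\[
\EE(\phi,F)=\E\Cov(\phi,F|y)=\E[(\phi-P\phi)F].
\]
We have $(1-\lambda)\Var F\le\EE(F,F)\le\Var F$, and $P$ has norm at most $\lambda$ for $\EE$. By conditional
independence, $\EE(\phi,u\cdot x)=u\cdot\E[Q\nabla\phi]$. The orthogonal projection onto the complement of the
linear functions is therefore
\[
\Pi\phi=\phi-x\cdot\bar Q^{-1}\E[Q\nabla\phi].
\]
The matrix inverted here is block diagonal, which is the reason for using $\EE$ and not the covariance. Define
\beq
\phi_0=x\cdot\bar Q^{-1}b,\qquad \phi_{n+1}=\phi_0+\Pi P\phi_n .
\eeq
Then $\E[Q\nabla\phi_n]=b$ for every $n$. The iteration is a contraction, so $\phi_n$ is within
$C\lambda^n|b|$ of a limit $\phi$ in the norm of $\EE$. The fixed-point equation shows that $\phi-P\phi$ is affine.
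This function is centered, and its covariance with $x$ is $\E[Q\nabla\phi]=b$. It thus equals $\ell_b$, and
\beq
\big|\E[\ell_bF]-\EE(\phi_n,F)\big|\le C\lambda^n|b|\,\|F\|_2 .
\label{trunc}
\eeq

\emph{Growth of the derivatives.} Put
\[
|b|_4^4=\sum_j|b_j|^4,\qquad A_n^4=\E\sum_j|\nabla_j\phi_n|^4,\qquad
H_n^4=\E\|\nabla^2\phi_n\|_{(4)}^4 .
\]
Apply \eqref{L4} to each coordinate of $\nabla\phi_n$. The gradient of such a coordinate is a row of
$\nabla^2\phi_n$, and the fourth powers of the row norms sum to at most $\|\nabla^2\phi_n\|_{(4)}^4$. Therefore
\[
\E\sum_j|\nabla_j\phi_n-\E\nabla_j\phi_n|^4\le CH_n^4 .
\]
The means are fixed site by site by the constraint,
\[
\bar Q_j\,\E\nabla_j\phi_n=b_j-\E\big[Q_j(\nabla_j\phi_n-\E\nabla_j\phi_n)\big].
\]
Since $\bar Q\succeq1/C$, we conclude that $A_n\le C(|b|_4+H_n)$.

Next, $\nabla^2\phi_{n+1}=\nabla^2P\phi_n$. For the function $\Psi$ associated with $\phi_n$ in \eqref{P}, the
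chain rule gives
\[
\nabla^2\Psi=K\big(Q\,\E[\nabla^2\phi_n|y]\,Q+\Xi\big)K,
\]
where $\Xi$ is block diagonal and $|\Xi_j|\le C|\E[\nabla_j\phi_n|y]|$. Lemma \ref{lem_smooth} and Jensen's
inequality give $H_{n+1}\le C(H_n+A_n)$. As $H_0=0$, there is $C_1=C_1(\kappa,q)\ge2$ such that
\beq
A_n+H_n\le C_1^{n+1}|b|_4 .
\label{growth}
\eeq

Let $r=|b|_\infty/|b|\le1$, so that $|b|_4\le|b|\,r^{1/2}$. Choose
\[
n=\Big\lfloor\frac{\ln(1/r)}{4\ln C_1}\Big\rfloor,\qquad
\gamma=\min\Big\{\frac14,\frac{\ln(1/\lambda)}{4\ln C_1}\Big\}.
\]
Then $\lambda^n|b|$, $A_n$ and $H_n$ are all at most $C\omega(b)$.

\emph{The kernel.} Let $t$ be uniform on $[0,1]$ and independent of $(x,y)$. Form $x'$ from $x$ by keeping each spin
independently with probability $t$, and otherwise redrawing it from its law given $y$. The pair $(x',y)$ has the
same law as $(x,y)$. The derivative in $t$ of $\E[\phi_n(x')F(x)\,|\,y,t]$ is
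\[
\sum_j\E\big[\nabla_j\phi_n(x')^TQ_j\nabla_jF(x)\,\big|\,y,t\big].
\]
Integrating from $0$ to $1$, we find
\beq
\EE(\phi_n,F)=\sum_j\E[\tau_j\cdot\nabla_jF(x)],\qquad \tau=Q\nabla\phi_n(x'),\qquad \E\tau=b .
\label{kernel}
\eeq
For a fixed vector $u$, regard $u\cdot\tau$ as a function of $(x',y)$. Its gradient in $x'$ is
$\nabla^2\phi_n\,Qu$. Its gradient in $y$ has norm at most $C|u|\,|\nabla\phi_n|_\infty$. By \eqref{joint},
\beq
\|u\cdot\tau-u\cdot b\|_2\le C(H_n+A_n)|u|\le C\omega(b)|u| .
\label{conc}
\eeq

It remains to evaluate the sum in \eqref{kernel}. For $j\in S$ we use
\[
\E\big[\nabla_jF^TQ_j\nabla_jF\big]=\E\Var(F\,|\,y,\ x_l,\,l\ne j)\le\|F\|_2^2 .
\]
By the Cauchy--Schwarz inequality, each of these terms is at most $A_n\|F\|_2$ in absolute value. The terms with
$j\notin S$ add up to
\[
\E[(u\cdot\tau)F_1]+\E[(v\cdot\tau)F_2]+\sum_{j\notin S}\E[\tau_j\cdot R_j].
\]
We apply \eqref{conc} to the first two terms and $\|\tau_j\|_2\le A_n$ to the last. Together with
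\eqref{trunc}, this proves Proposition \ref{prop_stein}. \qed

\end{document}
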